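# Classification of acceptance criteria for simulated annealing on a single quadratic cost function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far Schuur's classification of cost difference dependent acceptance criteria survives when detailed balance is required for one cost function only. The cost is a quadratic function of $n$ binary variables with independent weights, uniform on $\{-N,\dots,N\}$, and a move flips one variable. For fixed $\varepsilon>0$ the following holds with probability tending to one. If $N\le 2^{(1-\varepsilon)n}$, every reversible criterion has Schuur's exponential form on the cost differences that occur. If $N\ge 2^{(1+\varepsilon)n}$, there are counterexamples, even among continuous monotone criteria that accept all improvements. We also locate a second threshold, at $N=2^{(2+o(1))n}$, beyond which every positive distribution is the equilibrium of a reversible criterion.

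## 1 Introduction

Schuur [14] showed that an acceptance criterion which depends only on the difference in cost, accepts all improvements and satisfies detailed balance is essentially the Metropolis criterion. He requires detailed balance for all cost functions at once. An annealing run, however, meets only one cost function. Does that one function already force the exponential? Or could a criterion tailored to the instance escape the classification?

We answer these questions for random quadratic minimization in $n$ binary variables, with single flips as moves and with independent weights uniform on $\{-N,\dots,N\}$. The answer depends on the precision $\log_2N$ of the weights. For fixed $\varepsilon>0$, with probability tending to one:

(i) With at most $(1-\varepsilon)n$ bits, the classification holds for the single instance, on all cost differences that occur in it. Every reversible equilibrium is a Gibbs distribution.

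(ii) With at least $(1+\varepsilon)n$ bits, it fails. The equilibrium probabilities of almost all configurations can be prescribed freely.

(iii) With at least $(2+\varepsilon)n$ bits, every positive distribution is a reversible equilibrium. With at most $(2-\varepsilon)n$ bits this is false.

The main result is (i). It is a lower bound on the precision at which a typical instance admits a counterexample, and by (ii) its leading term is exact. We do not determine the lower order terms.

Section 2 describes the model and the related results. In section 3 we prove a connectivity theorem for pairs of random subset sums. In section 4 we construct the counterexamples and establish (ii) and (iii). In section 5 we prove (i) and deduce a characterization of the Metropolis and Barker criteria on a single instance.

## 2 Outline of the problem

### 2.1 A quadratic model

The configuration space is $S=\{0,1\}^n$ and the cost function is

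$$f(x)=\sum_{i\le j}w_{ij}x_ix_j. \tag{2.1}$$

The weights $w_{ij}$, $i\le j$, are independent and uniform on $\{-N,\dots,N\}$, where $N=N(n)\ge1$ is an integer. We put $w_{ji}=w_{ij}$ and write $S_{\rm opt}$ for the set of minima of $f$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Throughout, $\varepsilon\in(0,1)$ is fixed, $n$ is large, and implied constants depend on $\varepsilon$ only.

Two configurations are *neighbours* if they differ in one coordinate. Thus the moves are the edges $\{x,x+e_i\}$, $x_i=0$, of the cube. Along such an edge the cost increases by

$$h_i(x)=w_{ii}+\sum_{j\ne i}w_{ij}x_j. \tag{2.2}$$

We use (2.2) for all $x\in S$; it does not depend on $x_i$. Let $\Delta_f$ be the set of differences $f(y)-f(x)$ between neighbours. It is symmetric about zero.

A *criterion* is a function $D:(0,\infty)\times\mathbb R\to(0,1]$. At the value $c$ of the control parameter, the annealing chain moves from $x$ to a neighbour $y$ with probability

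$$P_{xy}(c)=\frac1n\,D(c,f(y)-f(x)),$$

and it stays at $x$ with the remaining probability. The chain is irreducible, so it has a unique stationary distribution $q(c)$, which is positive. It is *reversible* if

$$q_x(c)P_{xy}(c)=q_y(c)P_{yx}(c)\qquad\text{for all }x,y\in S. \tag{2.3}$$

We call a distribution *attainable* if it is the stationary distribution of a reversible chain of this kind. A *Gibbs distribution* is one proportional to $e^{-\beta f}$ with $\beta\in\mathbb R$.

### 2.2 Reversible criteria

The standard examples are the Metropolis criterion $\min(1,e^{-h/c})$ [13] and the Barker criterion $1/(1+e^{h/c})$ [1].

Theorem 4.1 of [14] concerns criteria such that, for each $c$, the ratio $D(c,h)/D(c,-h)$ is measurable in $h$ and less than one at some $h>0$, and $D(c,h)<1$ for all $h>0$. Such a criterion is reversible for all real cost functions and all symmetric irreducible generation matrices if and only if

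$$D(c,h)=E(c,h)\min\bigl(1,e^{-h/\gamma(c)}\bigr), \tag{2.4}$$

with $\gamma(c)>0$ and with $E(c,h)\in(0,1]$ even in $h$. The proof lets three costs vary freely and arrives at Cauchy's equation. That freedom is not available to us.

The closest results we know for a single cost function belong to additive combinatorics. If all pairs of configurations are neighbours, detailed balance says that $\log q$ is a Freiman homomorphism on the set of costs. Fiz Pontiveros [7] studied when all Freiman homomorphisms on a random subset of $\mathbb Z_N$ are affine. Conlon and Gowers [5] found the order $N^{-2/3}(\log N)^{1/3}$ of the critical density. In those papers the elements are chosen independently. Here $2^n$ costs are generated by about $n^2/2$ weights, and only neighbours are compared.

We shall work with the following reformulation. A function $g:S\to\mathbb R$ is a *potential* if there is an odd function $\psi:\mathbb Z\to\mathbb R$ with

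$$g(y)-g(x)=\psi(f(y)-f(x))\qquad\text{for all neighbours }x,y. \tag{2.5}$$

The potentials form a vector space containing $f$ and the constants.

**Lemma 2.1** *A positive distribution $q$ is attainable if and only if $-\log q$ is a potential. Moreover, let $\psi$ satisfy (2.5) and put $\Phi_{ij}(h)=\psi(h+w_{ij})-\psi(h)$ for $i\ne j$. Then*

$$\Phi_{ij}(h_i(x))=\Phi_{ij}(h_j(x))\qquad\text{whenever }x_i=x_j=0. \tag{2.6}$$

**Proof** Taking logarithms turns (2.3) into (2.5), with $g=-\log q$ and

$$\psi(h)=\log\frac{D(c,-h)}{D(c,h)}. \tag{2.7}$$

Every odd $\psi$ arises in this way, for instance from $D=1/(1+e^{\psi})$. To obtain (2.6), sum (2.5) along the two shortest paths from $x$ to $x+e_i+e_j$ and equate the results. $\square$

Equation (2.6) is Kolmogorov's cycle condition for a square of the cube. Note that no classification like (2.4) can hold for every instance. If all off-diagonal weights vanish, then $g(x)=\sum_i\psi(w_{ii})x_i$ solves (2.5) for every odd $\psi$, so every criterion is reversible.

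## 3 Pairs of subset sums

By (2.6), a function of one subset sum equals a function of another. In this section we show that such a function must be almost constant. From now on, intervals of cost values consist of integers.

For $a,b\in\mathbb Z^n$, let $K(a,b)$ be the bipartite graph whose left and right vertex sets are copies of $\mathbb Z$ and whose edges are the pairs

$$p(x)=(a\cdot x,\;b\cdot x),\qquad x\in\{0,1\}^n.$$

The subset sums of one random vector are known to undergo a transition at about $n$ bits [4, 10]. The pairs $p(x)$ already become sparse at about $n/2$ bits, since there are only $2^n$ of them. We show that $K(a,b)$ nevertheless stays almost connected up to $(1-\varepsilon)n$ bits.

We repeatedly use Hoeffding's inequality [9]: a sum $Y$ of at most $n$ independent variables, uniform on $\{-N,\dots,N\}$, satisfies

$$\Pr(|Y|>tnN)\le2e^{-t^2n/2}. \tag{3.1}$$

The first lemma is a discrete variant of Lueker's growth argument for random subset sums [12].

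**Lemma 3.1** *Let $r\in\{1,2\}$, let $B\subset\mathbb Z^r$ be a translate of $\{0,\dots,N\}^r$, and let $\emptyset\ne R_0\subset B$. Let $s_1,s_2,\dots$ be independent and uniform on $\{-N,\dots,N\}^r$, and put*

$$R_t=R_{t-1}\cup\bigl((R_{t-1}+s_t)\cap B\bigr).$$

*Then $\mathbb E|B\setminus R_t|\le(7/8)^t|B|^2/|R_0|$.*

**Proof** Put $u_t=|B\setminus R_t|/|R_t|$ and condition on $R=R_{t-1}$. Each point of $B\setminus R$ is added with probability $|R|/(2N+1)^r\ge|R|/(4|B|)$. The number $\nu$ of added points is at most $|R|$, so

$$u_{t-1}-u_t=\frac{|B|\,\nu}{|R|(|R|+\nu)}\ge\frac{|B|\,\nu}{2|R|^2}.$$

The right-hand side has conditional expectation at least $u_{t-1}/8$. Hence $\mathbb Eu_t\le(7/8)^t|B|/|R_0|$. Finally, $|B\setminus R_t|\le|B|u_t$. $\square$

Call a sequence of vectors *free* if some term lies outside the real linear span of the other terms. The next lemma uses the row exposure argument familiar from the study of singular random matrices [11].

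**Lemma 3.2** *Let $m\ge2k$ and let $y_1,\dots,y_{2k}$ be independent and uniform on $\{0,1\}^m$. The probability that this sequence is not free is at most $m^{2k}(2k)^{-(m-2k)/2}$.*

**Proof** Consider the $m\times2k$ matrix with columns $y_t$. If the sequence is not free, the kernel lies in no coordinate hyperplane. It therefore contains a vector $\lambda$ without zero entries. Also, some set of $2k$ rows spans the row space and thus determines the kernel.

There are at most $m^{2k}$ sets of $2k$ rows. Fix one, condition on its entries, and choose such a $\lambda$ in the kernel of these rows, if there is one. By Erdős's form of the Littlewood–Offord inequality [6], each remaining row is orthogonal to $\lambda$ with probability at most $\binom{2k}{k}4^{-k}\le(2k)^{-1/2}$. The remaining rows are independent, which gives the bound. $\square$

**Theorem 3.1** *There are $\delta,\eta>0$, depending only on $\varepsilon$, with the following property. Let $1\le N\le2^{(1-\varepsilon)n}$ and let $a,b$ be independent and uniform on $\{-N,\dots,N\}^n$. With probability $1-O(n^{-2})$, one component of $K(a,b)$ contains all but at most $e^{-\eta n}N$ of the left vertices in $[-\delta nN,\delta nN]$.*

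**Proof** Put $\delta=\varepsilon/500$ and $L=\delta nN$. Choose disjoint blocks of coordinates $I_0,I_1,I_2,I_3$ with

$$|I_0|=m_0=\max\bigl(0,\lfloor\log_2(N/n^2)\rfloor\bigr),\qquad|I_1|=|I_2|=|I_3|=m=\lfloor\varepsilon n/3\rfloor.$$

Let $K_s$ be the subgraph formed by the edges $p(x)$ with $x$ supported in $I_0\cup\dots\cup I_s$. Let $C_s$ be the set of pairs $(u,v)$ such that the left vertex $u$ is connected to the right vertex $v$ in $K_s$. Translating paths gives

$$C_s+p(y)\subset C_{s+1}\qquad\text{for }y\text{ supported in }I_{s+1}. \tag{3.2}$$

We expose the four blocks in turn. Each step succeeds with conditional probability $1-O(n^{-2})$.

*Step 1: a matching.* Call $x\in\{0,1\}^{I_0}$ good if $\|p(x)\|_\infty\le L/2$ and no other $x'\in\{0,1\}^{I_0}$ has $a\cdot x'=a\cdot x$ or $b\cdot x'=b\cdot x$. By (3.1), a given $x$ fails to be good with probability at most

$$4e^{-\delta^2n/8}+\frac{2(2^{m_0}-1)}{2N+1}=O(n^{-2}).$$

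By Markov's inequality we may assume that at least half of the $x$ are good. Their edges form a matching $M$ with

$$N/(4n^2)\le|M|\le N.$$

*Step 2: many connected pairs.* Put $T=2^m$. Let $H$ be the multigraph made up of the $T$ matchings $M+p(y)$, $y\in\{0,1\}^{I_1}$, each edge being labelled by its $y$. All its edges belong to $K_1$. Using lemma 3.2, fix an odd $k$, depending only on $\varepsilon$, such that for large $n$ at most a fraction $2^{-n}$ of the label sequences of length $2k$ are not free.

We first count closed walks of length $2k$ in $H$. A walk is determined by its first vertex and its labels. Hence each label sequence carries at most $2|M|$ walks, and the sequences that are not free contribute at most $2T^{2k}$ closed walks in total.

Now fix a free sequence $(y_1,\dots,y_{2k})$. A cyclic shift of the labels does not change the number of closed walks, so assume that $y_{2k}$ lies outside the span of the others. There is an integer vector $z$ with

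$$z\cdot y_t=0\quad(t<2k),\qquad z\cdot y_{2k}\ne0,\qquad\|z\|_1\le(2k)!.$$

Indeed, choose a basis from $y_1,\dots,y_{2k-1}$, append $y_{2k}$, and apply Cramer's rule to a nonsingular square submatrix of maximal size.

Partition the box $\{-N,\dots,N\}^{I_1}$ into its intersections with the cosets of $\mathbb Zz$, which we call lines. Every line contains a point that leaves the box when $z$ is added. So there are at most $\|z\|_1(2N+1)^{m-1}$ lines.

Let the restrictions of $a$ and $b$ to $I_1$ range over a fixed pair of lines. Then $p(y_1),\dots,p(y_{2k-1})$ are constant, while $p(y_{2k})$ takes each value at most once. In particular, the walks with labels $y_1,\dots,y_{2k-1}$ are fixed, and there are at most $2|M|$ of them. Each is closed by an edge of $M+p(y_{2k})$ for at most $|M|$ values of $p(y_{2k})$. Summing over the pairs of lines, the expected number of closed walks with the given labels is at most

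$$\frac{\|z\|_1^2}{(2N+1)^2}\cdot2|M|^2\le((2k)!)^2.$$

Thus $H$ has $O(T^{2k})$ closed walks of length $2k$ in expectation. We may assume that it has at most $n^2T^{2k}$.

Next we count walks of length $k$. Let $A$ be the adjacency matrix, with multiplicities, of the part of $H$ induced by the left and right vertices in $[-L,L]$. Its order $V$ satisfies $N\le V\le nN$. By (3.1) and Markov's inequality we may assume that $\|p(y)\|_\infty\le L/2$ for at least half of the labels. The average row sum $\bar d$ of $A$ is then at least $T|M|/V\ge T/(4n^3)$.

The Blakley–Roy inequality [2] for symmetric nonnegative matrices states that the entries of $A^k$ sum to at least $V\bar d^{\,k}$. Their squares sum to $\operatorname{tr}A^{2k}\le n^2T^{2k}$. By the Cauchy–Schwarz inequality, $A^k$ has at least

$$N^2(4n^3)^{-2k}n^{-2}$$

nonzero entries. Since $k$ is odd, each of them joins a left and a right vertex. The square $[-L,L]^2$ is a union of at most $n^2$ translates of $\{0,\dots,N\}^2$. One of these, say $B=U\times U'$, therefore satisfies

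$$|C_1\cap B|\ge n^{-O(1)}|B|.$$

*Step 3: filling a square.* Apply lemma 3.1 to $R_0=C_1\cap B$ and the shifts $(a_t,b_t)$, $t\in I_2$. By (3.2) we have $R_m\subset C_2$. By Markov's inequality we may assume that

$$|B\setminus C_2|\le\theta|B|,\qquad\theta=(8/9)^m.$$

Hence some right vertex is connected in $K_2$ to all but at most $\theta(N+1)$ of the left vertices in $U$.

*Step 4: moving the interval.* By (3.2), for each $y$ supported in $I_3$, all but at most $\theta(N+1)$ of the left vertices in $U+a\cdot y$ lie in one component of $K(a,b)$.

Each $a_t$ lies in $[N/4,\lceil N/2\rceil]$ with probability at least $1/12$, and so does $-a_t$. Except with exponentially small probability, $I_3$ contains at least $m/20$ coordinates of each kind. Adding those of one kind successively moves $U$ over a distance of at least $mN/80\ge2L$. We do this in both directions and obtain at most $m+1$ translates of $U$ which cover $[-L,L]$.

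Consecutive translates share at least $(N+1)/2>2\theta(N+1)$ points, so their components coincide. The number of exceptional vertices is at most $(m+1)\theta(N+1)$. This is at most $e^{-\eta n}N$ for a suitable $\eta>0$. $\square$

The component in the theorem has more than one vertex. Hence all its left vertices are subset sums of $a$.

## 4 Weights of high precision

Call an edge of the cube *unique* if the absolute value of its cost difference is nonzero and occurs on no other edge. Call a configuration *isolated* if all its $n$ edges are unique, and let $S_0$ be the set of isolated configurations. These play the part of the isolated elements used in [5, 7].

**Lemma 4.1** *Every function on $S$ that vanishes outside $S_0$ is a potential. Furthermore,*

$$\mathbb E|S\setminus S_0|\le\frac{n^24^n}{2N}. \tag{4.1}$$

**Proof** Let $g$ vanish outside $S_0$. Define $\psi$ by (2.5) on the differences of the unique edges, and put $\psi=0$ elsewhere. This is consistent and gives an odd function. An edge that is not unique has both ends outside $S_0$, so (2.5) holds there too.

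For distinct edges $\{x,x+e_i\}$ and $\{y,y+e_j\}$, each of $h_i(x)$ and $h_i(x)\pm h_j(y)$ is a nonzero linear form in the weights. It vanishes with probability at most $1/(2N+1)$. There are $n2^{n-1}$ edges, so a given edge fails to be unique with probability at most $n2^n/(2N)$. Summing over the $n$ edges at each configuration gives (4.1). $\square$

**Theorem 4.1** *Suppose that $N/(n^22^n)\to\infty$. Then w.h.p. the following assertions hold.*

*(i) We have $|S_0|=(1-o(1))2^n$, and every positive distribution that is constant outside $S_0$ is attainable.*

*(ii) There is a continuous criterion $D$, equal to one for $h\le0$ and strictly decreasing for $h\ge0$, whose chain is reversible for every $c>0$. Its stationary distribution $q(c)$ is not a Gibbs distribution for any $c$, but it tends to the uniform distribution on $S_{\rm opt}$ as $c\downarrow0$.*

**Proof** Assertion (i) follows from lemmas 2.1 and 4.1 and Markov's inequality.

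For (ii), note that $S_0$ contains more than half of $S$, and hence two neighbours. Their costs differ, so one of them, say $x^*$, is not optimal. Put

$$g=f+\tfrac13\mathbf 1_{\{x^*\}}.$$

By the proof of lemma 4.1, $g$ satisfies (2.5) with an odd $\psi$ such that $|\psi(h)-h|\le1/3$ on $\mathbb Z$. Thus $\psi$ is strictly increasing. Extend it to $\mathbb R$ by linear interpolation and define

$$D(c,h)=\min\bigl(1,e^{-\psi(h)/c}\bigr).$$

The chain is reversible with $q(c)$ proportional to $e^{-g/c}$. The set of minima of $g$ is $S_{\rm opt}$, which gives the limit.

If $q(c)$ were a Gibbs distribution, then $\mathbf 1_{\{x^*\}}$ would be an affine function of $f$. So $f$ would be constant outside $x^*$, and the edges at $x^*$ would not be unique. $\square$

The criterion in (ii) is a small perturbation of the Metropolis criterion. Those in (i) need not be monotone, and their equilibria can be far from every Gibbs distribution. We now determine when no restriction on the equilibrium remains.

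**Theorem 4.2** *If $N/(n^24^n)\to\infty$, then w.h.p. every positive distribution on $S$ is attainable. If $N\le2^{(2-\varepsilon)n}$, then w.h.p. some positive distribution is not attainable.*

**Proof** In the first case (4.1) gives $S_0=S$ w.h.p., and lemmas 2.1 and 4.1 apply.

In the second case use theorem 3.1 in dimension $2n-4$, with $\varepsilon/4$ in place of $\varepsilon$, for

$$a=(w_{13},\dots,w_{1n},-w_{23},\dots,-w_{2n})$$

and an auxiliary independent vector $b$. It shows that w.h.p. all but $o(N)$ of the integers in $[-2N,2N]$ are subset sums of $a$. The number $w_{22}-w_{11}$ is independent of $a$ and takes each value with probability at most $1/(2N+1)$. So w.h.p. it is such a subset sum.

This means that $h_1(x)=h_2(y)$ for some $x,y$ whose first two coordinates vanish. Every potential then satisfies

$$g(x+e_1)-g(x)=g(y+e_2)-g(y).$$

The indicator function of $x+e_1$ does not, and lemma 2.1 completes the proof. $\square$

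## 5 Weights of low precision

In this section $1\le N\le2^{(1-\varepsilon)n}$. We first show that $\psi$ is linear outside a small set which depends on only a few rows of weights. The passage from almost constant increments to linearity follows the self-correction argument of Blum, Luby and Rubinfeld [3]. Put

$$I=\{1,\dots,\lceil n^{2/3}\rceil\}.$$

**Lemma 5.1** *There are $\delta_1,\eta_1>0$, depending only on $\varepsilon$, and a random set*

$$Z\subset J=[-\delta_1nN,\delta_1nN],\qquad|Z|\le e^{-\eta_1n}N,$$

*determined by the weights $w_{ij}$ with $i\in I$, such that w.h.p. the following holds. For every odd $\psi$ satisfying (2.6) there is a $\beta\in\mathbb R$ with $\psi(h)=\beta h$ for all $h\in J\setminus Z$.*

**Proof** All exceptional sets and events below depend only on the stated weights, and not on $\psi$. If one of the events fails we put $Z=\emptyset$.

For $i<j$ in $I$, the vectors $a=(w_{it})_{t\ne i,j}$ and $b=(w_{jt})_{t\ne i,j}$ are independent. Give the left vertex $u$ of $K(a,b)$ the value $\Phi_{ij}(w_{ii}+u)$, and the right vertex $v$ the value $\Phi_{ij}(w_{jj}+v)$. By (2.6) these values are constant on components.

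Apply theorem 3.1 in dimension $n-2$, with $\varepsilon/2$ in place of $\varepsilon$, and take $\delta_1=\delta/3$. There are $o(n^2)$ pairs $i<j$ in $I$, so w.h.p. the theorem applies to all of them. Hence there is a set $Z^*$ with

$$|Z^*|\le n^2e^{-\eta(n-2)}N$$

such that each of these $\Phi_{ij}$ is constant on $[-2\delta_1nN,2\delta_1nN]\setminus Z^*$.

Next apply lemma 3.1 with $B=\{0,\dots,N\}$, $R_0=\{0\}$ and the shifts $w_{ij}$, $i<j$ in $I$. The number of shifts has order $n^{4/3}$, so the expected number of points not reached tends to zero. Thus w.h.p. every $t\in\{0,\dots,N\}$ is a sum of at most $n^2$ of these weights, with all partial sums in $\{0,\dots,N\}$. Telescoping along this sum gives a constant $\beta_t$ with

$$\psi(h+t)-\psi(h)=\beta_t\qquad(h\in J\setminus Z_t), \tag{5.1}$$

where $Z_t$ is a union of at most $n^2$ translates of $Z^*$. So $|Z_t|\le\zeta$, where $\zeta=n^4e^{-\eta(n-2)}N$.

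For $0\le t<N$, choose $h\in J\setminus(Z_1\cup Z_{t+1})$ with $h+1\in J\setminus Z_t$. Then (5.1) gives $\beta_{t+1}=\beta_1+\beta_t$. Hence $\beta_t=t\beta$ with $\beta=\beta_1$. Put $\chi(h)=\psi(h)-\beta h$.

Let $U\subset J$ be an interval of $N+1$ integers. For $h<h'$ in $U$ we have $\chi(h)=\chi(h')$ unless $h\in Z_{h'-h}$. There are at most $N\zeta$ such exceptional pairs, so some point of $U$ belongs to at most $2\zeta$ of them. Therefore $\chi$ is constant on $U$ outside a set of at most $2\zeta$ points.

Cover $J$ by at most $n$ such intervals, consecutive ones sharing at least $(N+1)/2>4\zeta$ points. It follows that $\chi$ is constant on $J\setminus Z$, where $|Z|\le2n\zeta\le e^{-\eta_1n}N$ with $\eta_1=\eta/2$. The set $J\setminus Z$ contains a pair $\pm h$ and $\chi$ is odd, so the constant is zero. $\square$

The geometry of the cube now removes the exceptions, including the cost differences outside $J$.

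**Theorem 5.1** *Let $1\le N\le2^{(1-\varepsilon)n}$. Then w.h.p. the cost function (2.1) is such that, for every criterion $D$ and every $c>0$, the following are equivalent.*

*(i) The chain $P(c)$ is reversible.*

*(ii) There are a number $\beta(c)\in\mathbb R$ and an even function $E(c,\cdot):\Delta_f\to(0,1]$ with*

$$D(c,h)=E(c,h)\min\bigl(1,e^{-\beta(c)h}\bigr)\qquad\text{for all }h\in\Delta_f. \tag{5.2}$$

*When they hold, the stationary distribution is*

$$q_x(c)=\frac{e^{-\beta(c)f(x)}}{\sum_{y\in S}e^{-\beta(c)f(y)}}. \tag{5.3}$$

Here $D$ may be chosen with full knowledge of the weights, and no regularity is assumed.

**Proof** Clearly (5.2) gives detailed balance with respect to (5.3). For the converse, take $J$ and $Z$ from lemma 5.1. Call the edge at $x$ in direction $i$ *bad* if $h_i(x)\notin J\setminus Z$. We show that w.h.p. the cube stays connected when the bad edges are deleted.

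*The total number of bad edges.* By (3.1) and Markov's inequality, w.h.p. only an exponentially small fraction of the edges have $h_i(x)\notin J$. Let $Q_i$ be the number of pairs $(x,y)\in S^2$ with $h_i(x)=h_i(y)$. Since $N\le2^n$,

$$\mathbb EQ_i\le2^{n+1}+\frac{4^n}{2N+1}\le\frac{3\cdot4^n}{N}.$$

So w.h.p. $Q_i\le n^24^n/N$ for all $i$. The Cauchy–Schwarz inequality then gives

$$|\{x:h_i(x)\in Z\}|\le(|Z|\,Q_i)^{1/2}\le n\,2^ne^{-\eta_1n/2}.$$

Hence there is an $\alpha>0$, depending only on $\varepsilon$, such that w.h.p.

$$\text{there are at most }2^{(1-\alpha)n}\text{ bad edges.} \tag{5.4}$$

*The bad edges at one configuration.* Let $W$ be the symmetric matrix of weights with its diagonal replaced by zeros. A product $W_{ij}W_{jk}W_{kl}W_{li}$ has mean zero unless $i=k$ or $j=l$. Thus $\mathbb E\operatorname{tr}W^4\le2n^3N^4$, and w.h.p. $\operatorname{tr}W^4\le n^{7/2}N^4$. In that case

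$$\|Wx\|_2^2\le n^{11/4}N^2\qquad\text{for all }x\in S.$$

If $h_i(x)\notin J$, then $|(Wx)_i|\ge(\delta_1n-1)N$. For each $x$ this happens in only $O(n^{3/4})$ directions.

Now condition on all weights except the $w_{ii}$ with $i\notin I$. This determines $Z$. For fixed $x$, the events $h_i(x)\in Z$, $i\notin I$, are independent, and each has probability at most $e^{-\eta_1n}$. Put $r=\lceil1/\eta_1\rceil$. The probability that at least $r$ of them occur for some $x$ is at most

$$2^nn^re^{-\eta_1rn}=o(1).$$

Since also $|I|=o(n)$, we conclude that w.h.p.

$$\text{the maximal number of bad edges at a configuration is }o(n). \tag{5.5}$$

*Connectivity.* The edge-isoperimetric inequality for the cube [8] states that at least $|X|(n-\log_2|X|)$ edges leave any nonempty set $X\subset S$. Suppose that deleting the bad edges disconnects the cube, and let $X$ be a component with $|X|\le2^{n-1}$. At least $|X|$ edges leave $X$, and all of them are bad. So (5.4) gives $|X|\le2^{(1-\alpha)n}$. A second application of the inequality shows that at least $\alpha n|X|$ bad edges leave $X$. This contradicts (5.5).

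*Conclusion.* Assume (i), put $g=-\log q(c)$, and define $\psi$ by (2.7). By lemmas 2.1 and 5.1 there is a $\beta$ such that $g-\beta f$ takes equal values at the ends of every edge that is not bad. By connectivity, $g-\beta f$ is constant, which is (5.3). Now (2.5) gives

$$D(c,-h)=e^{\beta h}D(c,h)\qquad\text{for all }h\in\Delta_f. \tag{5.6}$$

This is (5.2) with $E(c,h)=\max(D(c,h),D(c,-h))$. $\square$

We end with the counterpart of corollary 4.1 of [14] for a single instance. By theorem 4.1(ii), part (a) becomes false if $1-\varepsilon$ is replaced by $1+\varepsilon$.

**Corollary 5.1** *Let $1\le N\le2^{(1-\varepsilon)n}$. Then w.h.p. the following holds for every criterion $D$ and every $c>0$. Suppose that $P(c)$ is reversible and that $D(c,h_0)<D(c,-h_0)$ for some positive $h_0\in\Delta_f$. Then there is a number $\gamma(c)>0$ with the following properties.*

*(a) If $D(c,h)=1$ for all $h\le0$ in $\Delta_f$, then $D$ is the Metropolis criterion on $\Delta_f$:*

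$$D(c,h)=\min\bigl(1,e^{-h/\gamma(c)}\bigr).$$

*(b) If $D(c,h)+D(c,-h)=1$ for all $h\in\Delta_f$, then $D$ is the Barker criterion on $\Delta_f$:*

$$D(c,h)=\frac1{1+e^{h/\gamma(c)}}.$$

**Proof** Taking $h=h_0$ in (5.6) shows that $\beta(c)>0$. Put $\gamma(c)=1/\beta(c)$. In each case the additional assumption and (5.6) determine $D(c,h)$ and $D(c,-h)$, with the stated result. $\square$

## References

[1] A.A. Barker, Monte Carlo calculations of the radial distribution functions for a proton-electron plasma, *Austral. J. Phys.* 18 (1965), 119–133.

[2] G.R. Blakley and P. Roy, A Hölder type inequality for symmetric matrices with nonnegative entries, *Proc. Amer. Math. Soc.* 16 (1965), 1244–1245.

[3] M. Blum, M. Luby and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, *J. Comput. System Sci.* 47 (1993), 549–595.

[4] C. Borgs, J. Chayes and B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, *Random Structures Algorithms* 19 (2001), 247–288.

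[5] D. Conlon and W.T. Gowers, Freiman homomorphisms on sparse random sets, arXiv:1603.01734.

[6] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945), 898–902.

[7] G. Fiz Pontiveros, Freiman homomorphisms of random subsets of $\mathbb Z_N$, arXiv:1004.3709.

[8] S. Hart, A note on the edges of the $n$-cube, *Discrete Math.* 14 (1976), 157–163.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[10] R. Impagliazzo and M. Naor, Efficient cryptographic schemes provably as secure as subset sum, *J. Cryptology* 9 (1996), 199–216.

[11] J. Komlós, On the determinant of (0,1) matrices, *Studia Sci. Math. Hungar.* 2 (1967), 7–21.

[12] G.S. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, *Random Structures Algorithms* 12 (1998), 51–62.

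[13] N. Metropolis, A.W. Rosenbluth, M.N. Rosenbluth, A.H. Teller and E. Teller, Equation of state calculations by fast computing machines, *J. Chem. Phys.* 21 (1953), 1087–1092.

[14] P.C. Schuur, Classification of acceptance criteria for the simulated annealing algorithm, Memorandum COSOR 89-29, Eindhoven University of Technology, 1989; also *Math. Oper. Res.* 22 (1997), 266–275. Statement numbers refer to the memorandum.
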